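# Restricted Boltzmann machine with discrete hidden nodes as a regulator of lattice φ⁴ theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine (RBM) with Gaussian visible nodes generates interactions when its hidden nodes are discrete. We determine how well it can represent lattice $\phi^4$ theory at fixed bare couplings, in any dimension and phase, with no restriction on the weights. Allow at most $\alpha$ hidden nodes per site, a node with $k+1$ states counting $k$ times, and a mass parameter of at most $\mu^2$. For large $\alpha$ and $\mu$, the smallest Kullback-Leibler divergence per site is then $\exp[-\Theta(\min(\alpha,\mu^4))]$, uniformly in the volume. With Bernoulli nodes only, the same lower bound holds and is attained up to logarithmic factors in the exponent. A bounded divergence on $N$ sites therefore requires at least of order $N\ln N$ Bernoulli nodes and $\mu^2\gtrsim\sqrt{\ln N}$, however many Gaussian hidden nodes are added.

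## I. Introduction

Generative models are being developed as samplers for lattice field theory [1], with $\phi^4$ theory as the standard test case [2]. Their usefulness depends on how the required model size grows with the volume and the accuracy. This has mostly been studied numerically [3], and numerical experiments cannot easily separate the limits of an architecture from those of its training.

For the Gaussian restricted Boltzmann machine (RBM), Aarts, Lucini and Park [4] answered the question analytically. A free field is reproduced exactly with one Gaussian hidden node per site, provided the RBM mass parameter $\mu^2$ exceeds the largest eigenvalue of the target kernel. If either resource is too small, it acts as an ultraviolet cutoff. They proposed discrete hidden nodes as one route to interactions, noted that the induced action is nonlocal and contains terms of all orders, and left its analysis open.

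Here we determine what the same two resources achieve when the hidden nodes are discrete and the target is $\phi^4$ theory. Our main result is that $\ln(1/\epsilon)$, with $\epsilon$ the optimal divergence per site, is proportional to $\min(\alpha,\mu^4)$ up to constants that depend on the dimension and the bare couplings. Here $\alpha$ is the size of the hidden layer per site, counted as in the abstract, and both parameters are large. For Bernoulli nodes our upper bound loses logarithms. The lower bound holds for all weights, including large and all-to-all ones, and hence for every training algorithm.

Earlier size bounds are of a different kind. For binary visible nodes, the standard lower bounds count parameters [5] or restrict the weights [6]. For Gaussian-Bernoulli RBMs, Gu, Yang and Zhou [7] give approximation results and size bounds for classes of smooth log-densities. Such a machine is a mixture of $2^{N_h}$ Gaussians, so bounds on the number of mixture components, such as the one-dimensional ones of Ref. [8], constrain $N_h$ only logarithmically. Ref. [9] bounds the latent capacity of an autoencoder by a bipartite mutual information. In neural network field theory, binary neurons have been used to generate a quartic vertex [10], and Ref. [11] derives obstructions for sums of independent neurons. We know of no earlier superlinear lower bound on the size of an RBM with unrestricted weights for a local lattice theory.

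Our lower bound uses the complex zeros which each discrete node imprints on the model distribution. Using zeros to constrain a distribution goes back to the theorems of Cramér and Marcinkiewicz [12]; see Ref. [13] for modern quantitative versions. The difficulty here is that a small divergence *per site* says nothing about any particular direction in field space. We overcome this with a Gaussian smoothing whose covariance is fixed by a variational principle.

Sec. II defines the model and states the results, and Sec. III constructs accurate machines. The smoothing is introduced in Sec. IV and used for the lower bound in Sec. V. Sec. VI gives consequences for sampling and Sec. VII concludes. Two appendices complete the construction.

## II. Discrete hidden nodes on a bipartite graph

Take a periodic hypercubic lattice in $d\ge1$ dimensions, with side at least 3 and $N=N_v$ sites. The target distribution is $p=e^{-S}/Z$, with

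$$S(\phi)=\frac12\sum_{\langle ij\rangle}(\phi_i-\phi_j)^2+\sum_iV(\phi_i)=\frac12\phi^TK\phi+\lambda\sum_i\phi_i^4,\tag{1}$$

where $V(x)=\frac12m^2x^2+\lambda x^4$, $\lambda>0$ and $m^2\in\mathbb R$. Throughout, $c$ and $C$ are positive constants which depend only on $d,m^2,\lambda$ and may change from line to line.

Hidden node $a$ takes $k_a+1\ge2$ arbitrary real values. It has an arbitrary potential $V_a$ and a weight vector $w_a\in\mathbb R^N$. The joint model distribution is

$$q(\phi,h)\propto\exp\Big(-\frac12\phi^TA\phi+J\cdot\phi+\sum_a\big[h_a\,w_a\cdot\phi-V_a(h_a)\big]\Big).\tag{2}$$

Given $\phi$, the hidden nodes are independent. Given $h$, the field is Gaussian with covariance $A^{-1}$. On the visible layer,

$$q(\phi)\propto e^{-\frac12\phi^TA\phi+J\cdot\phi}\prod_aZ_a(w_a\cdot\phi),\qquad Z_a(x)=\sum_{h_a}e^{h_ax-V_a(h_a)}.\tag{3}$$

The *size* of the hidden layer is $M=\sum_ak_a$. For Bernoulli nodes, $Z_a(x)=2\cosh(x-\eta_a)$ and $M=N_h$.

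The RBM proper has $A=\mu^2\mathbb 1$. In the lower bound we allow any positive definite $A$. This includes node-dependent masses and any number of additional Gaussian hidden nodes, since integrating those out only lowers $A$ and shifts $J$.

Maximum likelihood training minimises $KL(p\|q)=\int D\phi\,p\ln(p/q)$. Let $\epsilon(\alpha,\mu)$ be the infimum of $KL(p\|q)/N$ over RBMs with $M\le\alpha N$ and mass parameter at most $\mu^2$. Let $\epsilon_B(\alpha,\mu)$ be the same infimum with Bernoulli nodes only.

**Theorem 1.** *There is a $\Lambda_0=\Lambda_0(d,m^2,\lambda)$ such that, for every volume and whenever $\Lambda=\min(\alpha,\mu^4)\ge\Lambda_0$,*

$$e^{-C\Lambda}\le\epsilon(\alpha,\mu)\le e^{-c\Lambda},\qquad e^{-C\Lambda}\le\epsilon_B(\alpha,\mu)\le e^{-c\Lambda/\ln^4\Lambda}.\tag{4}$$

The lower bounds follow from the next statement, with $r^2$ a large multiple of $\Lambda$.

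**Theorem 2.** *There are constants $c,C,r_0$, depending only on $d,m^2,\lambda$, with the following property. Let $q$ have the form (3), with any positive definite $A$. If $r\ge r_0$ and $KL(p\|q)\le Ne^{-Cr^2}$, then*

*(i) at least $N/2$ eigenvalues of $A$ are at least $\sqrt\lambda\,r/12$;*

*(ii) $M\ge cr^2N$.*

**Corollary 3.** *Fix $0<\sigma\le1$ and let $N$ be large. An RBM with $KL(p\|q)\le N^{1-\sigma}$, with or without additional Gaussian hidden nodes, has*

$$M\ge c\sigma N\ln N,\qquad\mu^2\ge c\sqrt{\sigma\ln N}.\tag{5}$$

*Conversely, $KL(p\|q)\le1/N$ is attained with $M\le CN\ln N$ and $\mu^2\le C\sqrt{\ln N}$. With Bernoulli nodes it is attained with $N_h\le CN\ln N(\ln\ln N)^3$ and $\mu^2\le C\sqrt{\ln N}(\ln\ln N)^2$.*

Eq. (5) is Theorem 2 with $r^2=\sigma\ln N/C$. The converse follows from Sec. III.

We need two properties of the target, both valid in every phase:

$$\langle e^{c\phi_i^4}\rangle\le C,\qquad\langle(\partial_uS)^2\rangle=\langle\partial_u^2S\rangle\le C|u|^2,\tag{6}$$

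where $\partial_u=u\cdot\nabla$. For the first, use the Schwinger-Dyson equation $\langle\phi_i^{2k-1}\partial_iS\rangle=(2k-1)\langle\phi_i^{2k-2}\rangle$. By Hölder's inequality and translation invariance, $x=\langle\phi_i^{2k+2}\rangle^{1/(2k+2)}$ satisfies

$$4\lambda x^4\le(|m^2|+4d)x^2+2k-1.$$

Hence $x^4\le Ck$, and the exponential series converges for small $c$. The second property follows by integration by parts.

## III. Explicit solutions

The construction reduces to one variable. We call a function of the form $\text{const}+\sum_a\ln Z_a(x)$ a *node sum* of size $\sum_ak_a$.

**Lemma 4.** *For every large even $n$ there are node sums $f,g$ of size at most $M_n$, and numbers $\beta,\beta'\in[n,Cn]$ and $\gamma>0$, such that*

$$\big|f(x)-\tfrac12\beta x^2+\gamma x^4\big|+\big|g(x)-\tfrac12\beta'x^2\big|\le e^{-cn}\qquad(|x|\le1),\tag{7}$$

$$0\le f(x)\le\tfrac12(\beta-\gamma)x^2,\qquad0\le g(x)\le M_nx^2\qquad(|x|\ge1).\tag{8}$$

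*This can be achieved (a) with $M_n=6n$ and $\gamma\asymp n$, or (b) with Bernoulli nodes, $M_n\le Cn\ln n$ and $\gamma\asymp n/\ln^2n$.*

*Proof of (a).* Put $\delta=1/400$ and $G(z)=\exp[n(z^2/2-\delta z^4)]$. For $|x|\le4$ one has $|G(x+iv)|\le G(x)e^{-nv^2/4}$. The coefficients

$$\rho_j=\frac1{2\pi}\int_{-\infty}^\infty dv\,G(x+iv)\,e^{-j(x+iv)},\qquad j\in\mathbb Z,$$

are therefore independent of $x\in[-4,4]$, and $|\rho_j|\le G(x)e^{-jx}$ for all such $x$. Poisson summation gives

$$\sum_j\rho_je^{jx}=\sum_kG(x+2\pi ik)=G(x)\big[1+O(e^{-n})\big].$$

Taking $x=\pm2$ shows that $|\rho_j|\le e^{2n-2|j|}$. For $|x|\le1$, where $G\ge1$, the terms with $|j|>3n$ thus contribute only $O(e^{-n})$.

For $|j|\le3n$, choose $x\in[-4,4]$ with $n(x-4\delta x^3)=j$. Then $\rho_j$ is a positive multiple of

$$\int dv\,e^{-n[(1/2-6\delta x^2)v^2+\delta v^4]}\cos(4n\delta xv^3).$$

After rescaling $v\to v/\sqrt n$, this approaches a Gaussian integral uniformly in $x$. Hence $\rho_j>0$ for large $n$.

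It follows that $f(x)=\ln\sum_{|j|\le3n}\rho_je^{jx}$ describes a single node of size $6n$, and satisfies (7) with $\beta=n$ and $\gamma=\delta n$. It is even and convex with $f(1)>0$, so it is positive for $|x|\ge1$. For $1\le|x|\le4$,

$$f(x)\le\ln(6n+1)+\ln G(x)\le\tfrac12n(1-\delta)x^2.$$

The last bound persists for $|x|\ge4$ because $|f'|\le3n$. The same construction with $\delta=0$ gives $g$. ∎

Part (b) is proved in Appendix A. We now put one copy of $f$ on each site and one copy of $g$ on each link:

$$S_q(\phi)=\frac12\mu^2\phi^T\phi-\sum_if\Big(\frac{\phi_i}R\Big)-\sum_{\langle ij\rangle}g\Big(\frac{\phi_i+\phi_j}{\sqrt{\beta'}}\Big),\tag{9}$$

with $R=(\gamma/\lambda)^{1/4}$ and $\mu^2=m^2+4d+\beta/R^2$. This is the visible action of an RBM. By (7), it agrees with $S$ up to exponentially small terms as long as all $|\phi_i|\le R$. Larger fields are controlled in Appendix B, with the result

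$$KL(p\|q)\le Ne^{-c\gamma},\qquad M\le(d+1)M_nN,\qquad\mu^4\le Cn^2/\gamma.\tag{10}$$

The upper bounds in Theorem 1 follow by taking $n$ to be a small multiple of $\Lambda$ in case (a), and of $\Lambda/\ln^2\Lambda$ in case (b). Taking $\gamma$ to be a large multiple of $\ln N$ gives the converse in Corollary 3.

## IV. Smoothing and restriction to lines

We turn to Theorem 2. Set

$$\kappa=\sqrt\lambda\,r/12,\qquad D=A+\kappa\mathbb 1,\qquad\theta=e^{-C_1r^2},$$

and assume that $KL(p\|q)\le\theta^3N$. We take $r_0$ large, so that in particular $\kappa\ge1$. The constants $c,C$ below do not depend on $C_1$, which is chosen sufficiently large at the end.

### A. Choice of the smoothing covariance

For a matrix $\Gamma\ge0$, let $p_\Gamma$ and $q_\Gamma$ be the convolutions of $p$ and $q$ with the centred Gaussian of covariance $\Gamma$. Thus $p_\Gamma$ is the law of $y=\phi+\zeta$, where $\phi\sim p$ and $\zeta\sim\mathcal N(0,\Gamma)$ are independent. We choose $\Gamma$ to maximise

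$$\Phi(\Gamma)=KL(p_\Gamma\|q_\Gamma)+\theta\,\mathrm{tr}(D\Gamma)\qquad\text{over}\quad0\le\Gamma\le\theta D^{-1}.\tag{11}$$

For a fixed lattice and machine, both densities are smooth with Gaussian tails. Their logarithms, and all derivatives of those, grow at most polynomially, uniformly in $\Gamma$. For the finite Gaussian mixture $q_\Gamma$ this is clear. For $p_\Gamma$, Jensen's inequality bounds $-\ln p_\Gamma$ by a polynomial. The conditional law of $\zeta$ given $y$ has density at most $\sup p/p_\Gamma(y)$ relative to the Gaussian, so its moments, which determine the derivatives, grow polynomially too. Hence $\Phi$ is continuous, a maximiser exists, and the differentiation below is legitimate.

Write $\Sigma=\Gamma/\theta$. Comparison with $\theta D^{-1}$ gives $\Phi(\Gamma)\ge\theta^2N$. Since smoothing cannot increase the divergence,

$$0\le\Sigma\le D^{-1},\qquad\mathrm{rank}\,\Gamma\ge\mathrm{tr}(D\Sigma)\ge(1-\theta)N.\tag{12}$$

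Call $u$ *admissible* if it lies in the range of $\Gamma$ and $u^TDu=1$. Then $u^TAu\le1$ and $|u|^2\le1/\kappa$. We also introduce the Wick-ordered action

$$\tilde S(y)=S(y)-6\lambda\sum_i\Gamma_{ii}y_i^2.$$

**Lemma 5.** *For every admissible $u$, with $y\sim p_\Gamma$,*

$$\mathbb E\big[\partial_u\ln q_\Gamma(y)+\partial_u\tilde S(y)\big]^2\le C\theta.\tag{13}$$

*Proof.* The matrix $\Gamma-suu^T$ is allowed in (11) for small $s\ge0$. Along this path both densities obey $\partial_s=-\frac12\partial_u^2$. Integration by parts gives de Bruijn's identity for the relative entropy (cf. Ref. [14]), and so

$$0\ge\frac{d\Phi}{ds}\Big|_{s=0}=\frac12\mathbb E\big[\partial_u\ln p_\Gamma-\partial_u\ln q_\Gamma\big]^2-\theta.$$

It remains to compare $\partial_u\ln p_\Gamma(y)=-\mathbb E[\partial_uS(\phi)|y]$ with $-\partial_u\tilde S(y)$. Wick ordering ensures that $\mathbb E[\partial_u\tilde S(y)|\phi]=\partial_uS(\phi)$. The Gaussian Poincaré inequality and (6) then give

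$$\mathbb E\big[\partial_u\tilde S(y)-\partial_uS(\phi)\big]^2\le\|\Gamma\|\,\mathbb E\sum_i\big[(Ku)_i+12\lambda u_i(y_i^2-\Gamma_{ii})\big]^2\le C\theta|u|^2.\tag{14}$$

Taking the conditional expectation given $y$ does not increase this mean square. ∎

The purpose of (11) is that (13) holds in *every* admissible direction. We are therefore free to adapt $u$ to each hidden node.

### B. The model along a line

For admissible $u$ define

$$F(t)=\frac{q_\Gamma(y+tu)}{q_\Gamma(y)},\qquad P(t)=\tilde S(y+tu)-\tilde S(y)=\sum_{k=1}^4\tilde b_kt^k.$$

The density $q_\Gamma$ is a finite mixture of Gaussians with inverse covariance $(A^{-1}+\Gamma)^{-1}\le A$. Hence $F(t)=e^{-\nu t^2/2}\sum_h\pi_he^{s_ht}$, with $0<\nu\le1$, real $s_h$ and probability weights $\pi_h$. In particular $F$ is entire, and for real $x,v$,

$$F(r)F(-r)\ge e^{-r^2},\qquad|F(x+iv)|\le F(x)e^{v^2/2}.\tag{15}$$

**Lemma 6.** *For each admissible $u$, the following hold with probability at least $1-C/r^3$ for $y\sim p_\Gamma$. First, $|\tilde b_2|\le1$ and $|P(t)|\le Cr^2$ for complex $|t|\le r$. Second,*

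$$|\ln F(t)+P(t)|\le\theta^{1/4}\qquad\text{for }t\in[-r,r].\tag{16}$$

*Proof.* Write $S(\phi+tu)-S(\phi)=\sum_kb_kt^k$. By (6) and (14), $b_1$ and $\tilde b_1$ have $L^2$ norm at most $C|u|$. For $k=2,3$, Minkowski's inequality bounds the $L^6$ norms of $b_k$ and $\tilde b_k$ by $C|u|^k$. Finally, $b_4=\tilde b_4=\lambda\sum_iu_i^4\le C/r^2$.

Call $y$ regular if $|\tilde b_k|$ and $|\mathbb E[b_k|y]|$ are at most $r^{2-k}$ for $k=1,2,3$. Since $|u|^2\le C/r$, Markov's inequality shows that this fails with probability at most $C/r^3$. For regular $y$ the first claim holds. Moreover, Jensen's inequality gives, for $t\in[-r,r]$,

$$\frac{p_\Gamma(y+tu)}{p_\Gamma(y)}=\mathbb E\big[e^{S(\phi)-S(\phi+tu)}\big|y\big]\ge e^{-Cr^2}.$$

We may thus shift the integration variable $y\to y+tu$ at the cost of a factor $e^{Cr^2}$. Together with the Cauchy-Schwarz inequality, (13) yields

$$\mathbb E\Big[1_{\rm regular}\Big(\int_{-r}^rdt\,\big|(\ln F+P)'(t)\big|\Big)^2\Big]\le e^{Cr^2}\theta.$$

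As $\ln F+P$ vanishes at $t=0$, the probability that $y$ is regular and (16) fails is at most $e^{Cr^2}\theta^{1/2}\le1/r^3$. ∎

## V. Lower bounds

### A. Regularisation by the mass parameter

Let $u$ be admissible and pick $y$ as in Lemma 6. From (15) and (16),

$$2\lambda r^4\sum_iu_i^4-2r^2\le P(r)+P(-r)\le r^2+2.$$

For $r\ge2$, every admissible $u$ therefore satisfies

$$\max_iu_i^2\le\frac{\sqrt2}{\sqrt\lambda\,r}.\tag{17}$$

Suppose that more than $N/2$ eigenvalues of $A$ lie below $\kappa$. By (12), the span of their eigenvectors meets the range of $\Gamma$ in a subspace of dimension at least $N/4$. The orthogonal projector $\Pi$ on this subspace has $\Pi_{ii}\ge1/4$ at some site $i$. The unit vector $v=\Pi e_i/|\Pi e_i|$ then has $v_i^2\ge1/4$ and $v^TDv\le2\kappa$. Rescaling it gives an admissible $u$ with

$$u_i^2\ge\frac1{8\kappa}=\frac3{2\sqrt\lambda\,r},$$

which contradicts (17). This proves part (i) of Theorem 2. Combined with (12), it also gives

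$$\mathrm{tr}(A\Sigma)\ge\mathrm{tr}(AD^{-1})-\mathrm{tr}\big[D(D^{-1}-\Sigma)\big]\ge\frac N4-\theta N\ge\frac N5.\tag{18}$$

### B. Complex zeros of a hidden node

Write $\sigma_a^2=w_a^T\Sigma w_a$.

**Lemma 7.** *Let $\sigma_a>0$. With probability at least $1-C/r^3$ for $\phi\sim p$, the function $Z_a$ has no complex zero within distance $r\sigma_a/8$ of $w_a\cdot\phi$.*

*Proof.* Abbreviate $w=w_a$ and set

$$u=\frac{\Gamma w}{(w^T\Gamma D\Gamma w)^{1/2}},\qquad s=\frac{w^T\Gamma D\Gamma w}{w^T\Gamma w},\qquad\Gamma'=\Gamma-suu^T.$$

Then $u$ is admissible, $\Gamma'\ge0$ and $\Gamma'w=0$. Since $\Gamma D\Gamma\le\theta\Gamma$, we have $s\le\theta$, and so $(w\cdot u)^2=w^T\Gamma w/s\ge\sigma_a^2$.

Noise with covariance $\Gamma'$ leaves $w\cdot\phi$ unchanged. The factor $Z_a$ in (3) therefore survives this smoothing:

$$F_0(t)\equiv\frac{q_{\Gamma'}(y+tu)}{q_\Gamma(y)}=Z_a(w\cdot y+t\,w\cdot u)\times(\text{entire function of }t).\tag{19}$$

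The function $F$ is the convolution of $F_0$ with a Gaussian of variance $s$. As $F_0$ is a finite sum of Gaussians, this can be inverted term by term:

$$F_0(t)=\mathbb E_\xi F(t+i\sqrt s\,\xi),\qquad\xi\sim\mathcal N(0,1).\tag{20}$$

Take $y$ as in Lemma 6. The entire function $Fe^P-1$ is bounded by $2\theta^{1/4}$ on $[-r,r]$. By (15), it is bounded by $e^{Cr^2}$ on the disc $|t|\le r$. Apply the two-constants theorem in the upper and lower half-discs. Seen from $|t|\le r/2$, the diameter has harmonic measure at least an absolute constant, so

$$|F(t)e^{P(t)}-1|\le e^{Cr^2}\theta^c\qquad(|t|\le r/2).$$

Now let $|t|\le r/4$ and multiply (20) by $e^{P(t)}$. For $|\xi|\le\theta^{-1/4}$ the argument moves by at most $\theta^{1/4}$, and $|P'|\le Cr$ there. The integrand is then within $1/4$ of 1. For $|\xi|>\theta^{-1/4}$, Eq. (15) bounds the integrand by $e^{Cr^2+\theta\xi^2}$. This range changes the result by less than $1/4$ when $C_1$ is large.

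Hence $F_0$ does not vanish for $|t|\le r/4$. By (19), $Z_a$ has no zero within $r\sigma_a/4$ of $w\cdot y$. Finally, $w\cdot(y-\phi)$ is Gaussian with variance $\theta\sigma_a^2$, so its modulus exceeds $r\sigma_a/8$ with probability at most $C/r^3$. ∎

A node whose zeros are far away can respond only weakly to its input.

**Lemma 8.** *If $Z_a$ has no complex zero within distance $\rho$ of $x\in\mathbb R$, then $(\ln Z_a)''(x)\le Ck_a/\rho^2$.*

*Proof.* On this disc $\psi=\mathrm{Im}\ln Z_a$ is harmonic. Fix a horizontal line. For a generic angle $\vartheta$, the restriction of $\mathrm{Im}(e^{-i\vartheta}Z_a)$ to this line is a nontrivial real combination of $k_a+1$ real exponentials. By Descartes' rule it has at most $k_a$ zeros. Hence $\psi$ varies by at most $\pi(k_a+1)$ along any horizontal chord.

Let $\partial_1$ and $\partial_2$ denote the horizontal and vertical derivatives. Averaging the harmonic function $\partial_1\psi$ over discs of radius $\rho/2$ gives $|\partial_1\psi|\le4(k_a+1)/\rho$ within distance $\rho/2$ of $x$. The interior gradient estimate then bounds $\partial_2\partial_1\psi(x)=(\ln Z_a)''(x)$ as claimed. ∎

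### C. Regularisation by the number of hidden nodes

Draw $\phi\sim p$ and $h\sim q(h|\phi)$. Let $\phi'$ be $\phi$ plus independent Gaussian noise of covariance $\Sigma$. We bound from both sides the conditional mutual information

$$I=H(h|\phi')-H(h|\phi),$$

where $H$ denotes entropy, or differential entropy for continuous variables.

*Upper bound.* The hidden nodes are independent given $\phi$. Hence $I\le\sum_aI_a$, with $I_a=H(h_a|\phi')-H(h_a|\phi)$. If $\sigma_a=0$, then $w_a\cdot\phi'=w_a\cdot\phi$ and $I_a=0$. Otherwise we use Gibbs' inequality in the form

$$I_a\le\mathbb E\,KL\big(q(h_a|\phi)\,\big\|\,\varrho(h_a|\phi')\big),\qquad\varrho(h_a|\phi')=(1-r^{-2})\,q(h_a|\phi')+\frac{r^{-2}}{k_a+1},$$

where $q(h_a|\phi')$ is the conditional distribution of the machine evaluated at the field $\phi'$. The divergence on the right never exceeds $\ln[r^2(k_a+1)]$.

Outside an event of probability $C/r^3$, the conclusion of Lemma 7 holds and $|w_a\cdot(\phi'-\phi)|\le r\sigma_a/16$. In that case Taylor's theorem and Lemma 8 give, for some $x$ between $w_a\cdot\phi$ and $w_a\cdot\phi'$,

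$$KL\big(q(h_a|\phi)\,\big\|\,q(h_a|\phi')\big)=\tfrac12(\ln Z_a)''(x)\,[w_a\cdot(\phi'-\phi)]^2\le\frac{Ck_a}{r^2\sigma_a^2}[w_a\cdot(\phi'-\phi)]^2.$$

The last square has mean $\sigma_a^2$, and passing to $\varrho$ adds at most $2/r^2$. Therefore $I_a\le Ck_a/r^2$, and

$$I\le CM/r^2.\tag{21}$$

*Lower bound.* By the symmetry of mutual information,

$$I=\big[H(\phi'|h)-H(\phi|h)\big]-\big[H(\phi')-H(\phi)\big].$$

Since $H(\phi')\le-\mathbb E\ln p(\phi')$ and $\Sigma\le\mathbb 1/\kappa$, the second bracket is at most

$$\mathbb E[S(\phi')-S(\phi)]=\frac12\mathrm{tr}(K\Sigma)+\lambda\sum_i\big(6\langle\phi_i^2\rangle\Sigma_{ii}+3\Sigma_{ii}^2\big)\le\frac{CN}r.$$

For fixed $h$, adding the noise cannot increase the divergence between the conditional law of $\phi$ and the Gaussian $q(\phi|h)$. Written out, this says that the first bracket is at least $\mathbb EY$, where

$$Y=\ln q(\phi|h)-\ln q_\Sigma(\phi'|h).$$

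Let $\mathbb E_q$ refer to the same construction with $\phi\sim q$. The two joint laws of $(\phi,h,\phi')$ have divergence $KL(p\|q)$. The Gibbs variational inequality thus gives

$$\mathbb EY\ge-2\ln\mathbb E_qe^{-Y/2}-2KL(p\|q).$$

The remaining expectation is a Gaussian integral. In terms of the eigenvalues $s_j\in[0,1]$ of $A^{1/2}\Sigma A^{1/2}$,

$$\mathbb E_qe^{-Y/2}=\prod_j\frac{(1+s_j)^{1/4}}{(1+3s_j/4)^{1/2}}\le\prod_j\Big(1+\frac{s_j}2\Big)^{-1/4}\le e^{-\mathrm{tr}(A\Sigma)/10}.$$

Using (18), we find

$$I\ge\frac N{25}-2\theta^3N-\frac{CN}r\ge\frac N{50}.\tag{22}$$

Eqs. (21) and (22) give $M\ge cr^2N$. This completes the proof of Theorem 2. ∎

## VI. Consequences for sampling

Configurations generated by the machine can be corrected to the target by reweighting. By Jensen's inequality, the effective sample size per configuration obeys

$$\mathrm{ESS}=\langle p/q\rangle^{-1}\le e^{-KL(p\|q)},$$

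where the average is over $p$. If either $M/N$ or $\mu^2$ is kept fixed, Theorem 2 shows that it decays exponentially with the volume, however the machine is trained.

A large mass parameter has its own cost. Take $A=\mu^2\mathbb 1$ and consider the Gibbs update $\phi\to h\to\phi$. This chain is reversible, and the Dirichlet form of an observable $O$ is $\mathbb E_q\mathrm{Var}(O|h)$. For $O=N^{-1/2}\sum_i\phi_i$ this equals $1/\mu^2$. The relaxation time is therefore at least $\mu^2\chi_q$, where $\chi_q=\mathrm{Var}_q(O)$ is the susceptibility of the model. For large $N$, any such machine with $KL(p\|q)\le1$ has

$$t_{\rm rel}\ge c\,\chi_q\sqrt{\ln N}.\tag{23}$$

Ref. [4] raised the question of whether RBMs can help with critical slowing down. Under Gibbs updates, an accurate machine of the present type slows down at least in proportion to its susceptibility, with an extra factor that grows with the volume.

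## VII. Conclusion

The hidden layer and the mass parameter remain the two cutoffs of the RBM when the target interacts, but no finite value of either is sufficient. At fixed bare couplings, a small divergence $\epsilon$ per site requires a discrete hidden layer of size of order $\ln(1/\epsilon)$ per site and $\mu^2$ of order $\sqrt{\ln(1/\epsilon)}$. Local machines with multistate nodes attain both orders, so nonlocal weights can improve only the constants.

The power $\mu^4$ has a simple reading. For a free field, $\mu^2$ must exceed the Hessian $K$ of the action. For $\phi^4$ theory the Hessian is $K+12\lambda\,\mathrm{diag}(\phi_i^2)$, so $\mu^2$ cuts off field amplitudes of order $\mu/\sqrt\lambda$, whose action is of order $\mu^4/\lambda$. The other route suggested in Ref. [4], a quartic potential on the visible nodes [15], avoids both costs: $N$ Gaussian hidden nodes then represent (1) exactly. The two routes are thus inequivalent at large volume.

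Several questions remain. We have not removed the logarithmic gap for Bernoulli nodes, nor shown that gradient training finds the machines of Sec. III. Our constants depend on the bare couplings, and tracking them towards the continuum limit would be a natural next step.

## Appendix A: Bernoulli nodes

We prove Lemma 4(b). The idea of summing copies of one node with shifted biases appears in Ref. [16]. Here the biases are chosen by an equal-weight quadrature, for which we use the following special case of a result of Kane [17, Proposition 20].

*Fix a probability measure on $[-1,1]$ and a degree $\ell$. Suppose that every polynomial of degree at most $\ell$ which is nonnegative on $[-1,1]$ has total variation there at most $\mathcal K$ times its mean. Then, for every integer $L>\mathcal K/2$, there are $L$ points in $[-1,1]$ whose equal-weight average reproduces the mean of every polynomial of degree at most $\ell$.*

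**A continuum of nodes.** For a bias $\xi$ put $t=\tanh\xi$ and

$$k_t(x)=\ln\cosh(x-\xi)-\ln\cosh\xi+tx\ge0,$$

with $k_{\pm1}=0$. Writing $s=\tanh x$,

$$k_t'(x)=\tanh(x-\xi)+t=\frac{s(1-t^2)}{1-st}.$$

Since $\int\mathrm{sech}^2\xi\,d\xi=2$ and $\int\xi^2\mathrm{sech}^2\xi\,d\xi=\pi^2/6$,

$$\int_{-\infty}^\infty d\xi\,(1-\delta\xi^2)\,k_t(x)=\Big(1-\frac{\pi^2\delta}{12}\Big)x^2-\frac\delta6x^4.\tag{A1}$$

This is the desired quartic, but the weight is signed and has infinite mass.

**A positive finite weight.** Let $P_j$ be the Legendre polynomials and $H_j$ the harmonic numbers. For even $j$ we have the classical integral $\int_{-1}^1dt\,(1-P_j)/(1-t^2)=2H_j$. Let $v=\sum_jv_jP_j$, with $j$ even, be the Legendre series of $\xi(t)^2$ truncated at degree $n$. Legendre's equation and two integrations by parts give

$$v_0=\frac{\pi^2}{12},\qquad v_j=\frac{2(2j+1)H_j}{j(j+1)}.$$

Hence $|v|\le v(1)\asymp\ln^2n$. Define

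$$\delta=\frac1{2v(1)},\qquad\omega(t)=\frac{[1-\delta v(t)][1-P_{3n}(t)]}{1-t^2}\ge0.$$

By orthogonality, every polynomial $Q$ of degree at most $n$ satisfies

$$\int dt\,\omega\,(1-t^2)\,Q=\int dt\,(1-\delta\xi^2)\,Q.\tag{A2}$$

The total mass is

$$\Omega=\int dt\,\omega=2H_{3n}-2\delta\sum_jv_j(H_{3n}-H_j).$$

The terms with $j\le\sqrt n$ alone subtract at least $c\ln n$. For large $n$ there is thus an absolute $\eta>0$ with

$$H_{3n}\le\Omega\le2(1-2\eta)\ln n.\tag{A3}$$

**Quadrature.** Let $Q$ have degree at most $n+2$, and put $\|Q\|=\int_0^\pi d\vartheta\,|Q(\cos\vartheta)|$. The Bernstein-Zygmund inequality [18] bounds its total variation by $(n+2)\|Q\|$. Estimating each Fourier coefficient gives $\sup|Q|\le(2n+5)\|Q\|/\pi$. The set $\sin\vartheta<1/(3n)$ has length at most $\pi/(3n)$, so it carries at most three quarters of $\|Q\|$.

Elsewhere, the bound $|P_j(\cos\vartheta)|\le(2/(\pi j\sin\vartheta))^{1/2}$ [19] gives $|P_{3n}|<4/5$, and hence $\omega\,|dt|\ge d\vartheta/10$. The total variation of $Q$ is therefore at most $Cn\int dt\,\omega|Q|$.

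Kane's result, applied to $\omega/\Omega$, provides $L=\mathcal N\Omega$ points $t_a$, with $n\le\mathcal N\le Cn$, such that $\sum_aQ(t_a)=\mathcal N\int dt\,\omega Q$ for all these $Q$. In particular $\sum_at_a=0$. Set

$$f=\sum_ak_{t_a},\qquad\beta=\mathcal N\Big(2-\frac{\pi^2\delta}6\Big),\qquad\gamma=\frac{\mathcal N\delta}6\asymp\frac n{\ln^2n}.$$

**Accuracy.** Let $T_n$ be the Chebyshev polynomial and $x\ne0$. The function $k_t'(x)[1-T_n(t)/T_n(1/s)]$ is $1-t^2$ times a polynomial in $t$ of degree $n-1$. Eqs. (A1) and (A2), with $d\xi=dt/(1-t^2)$, then give

$$f'(x)-\beta x+4\gamma x^3=\frac{\sum_ak_{t_a}'(x)T_n(t_a)-\mathcal N\int d\xi\,(1-\delta\xi^2)\,k_t'(x)T_n(t)}{T_n(1/s)}.$$

Since $|k_t'|\le2$ and $k_t'(x)$ has the sign of $x$, the numerator is at most $2L+C\mathcal N(1+|x|^3)$ in modulus. The denominator is

$$\cosh\big(n\ln\coth(|x|/2)\big)\ge\tfrac12\exp\big(2ne^{-|x|}\big).$$

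Integrating from $f(0)=0$ proves (7) for $f$. It also shows that the error in $f$ is at most 1 for $|x|\le x_1=(1-\eta)\ln n$, which gives (8) for $1\le|x|\le x_1$. Beyond $x_1$ the bound persists, because (A3) and $\sum_at_a=0$ imply

$$|f'|\le L\le2\mathcal N(1-2\eta)\ln n\le(\beta-\gamma)x_1.$$

The same construction with $\delta=0$ gives $g$, with $\Omega=2H_{3n}$ and $0\le g(x)\le L|x|$. Finally, replace $f(x)$ by $f(x)+f(-x)$, and likewise $g$. This cancels the linear terms in the $k_t$ and leaves node sums. It doubles $\beta,\beta',\gamma$ and the sizes, which remain at most $Cn\ln n$. ∎

## Appendix B: Kullback-Leibler divergence and large fields

We prove the first bound in (10); the other two are immediate. Rewrite (9) as

$$S_q=\frac12\sum_{\langle ij\rangle}(\phi_i-\phi_j)^2+\sum_iU(\phi_i)-\sum_{\langle ij\rangle}\Delta(\phi_i+\phi_j),$$

with

$$U(x)=\tfrac12(m^2+\beta/R^2)x^2-f(x/R),\qquad\Delta(x)=g(x/\sqrt{\beta'})-\tfrac12x^2.$$

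In both cases of Lemma 4 we have $cn/\ln^2n\le R^4\le Cn$. For large $n$, Eqs. (7) and (8) therefore imply

$$|U-V|\le e^{-cn}\quad(|x|\le R),\qquad cR^2x^2\le U\le R^3x^2\quad(|x|>R),$$

$$|\Delta(x)|\le e^{-cn}+Rx^2\,1_{|x|>2R}.$$

Let $B=\{i:|\phi_i|>R\}$ be the set of large-field sites. If $|\phi_i+\phi_j|>2R$, the larger of the two fields sits in $B$. Hence

$$\sum_{\langle ij\rangle}|\Delta(\phi_i+\phi_j)|\le dNe^{-cn}+8dR\sum_{i\in B}\phi_i^2.$$

Let $S_B$ be the target action with all terms involving a site of $B$ deleted. Using $V\ge0$ for $|x|>R$, we obtain

$$S_q\le S+CNe^{-cn}+2R^3\sum_{i\in B}\phi_i^2,\qquad S_q\ge S_B-CNe^{-cn}+cR^2\sum_{i\in B}\phi_i^2.\tag{B1}$$

With $Z_q=\int D\phi\,e^{-S_q}$, the divergence is

$$KL(p\|q)=\langle S_q-S\rangle+\ln(Z_q/Z).$$

By (B1) and (6), the first term is at most $Ne^{-cR^4}$.

For the second we use a standard large-field estimate. For a fixed set $B$, let $Z_B$ be the integral of $e^{-S_B}$ over $|\phi_i|\le R$, $i\notin B$. Restricting the integral for $Z$ to this region, with $\phi_i\in[0,1]$ on $B$, gives $Z\ge Z_Be^{-CR^2|B|}$. On the other hand, (B1) gives

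$$Z_q\le e^{CNe^{-cn}}\sum_BZ_B\,e^{-cR^4|B|}\le Z\,e^{CNe^{-cn}}\big(1+e^{CR^2-cR^4}\big)^N.$$

Thus $KL(p\|q)\le Ne^{-cR^4}$, which is (10) since $R^4=\gamma/\lambda$. ∎

## References

[1] D. Boyda et al., *Applications of machine learning to lattice quantum field theory*, arXiv:2202.05838.

[2] M. S. Albergo, G. Kanwar and P. E. Shanahan, Phys. Rev. D **100**, 034515 (2019).

[3] R. Abbott et al., *Aspects of scaling and scalability for flow-based sampling of lattice QCD*, Eur. Phys. J. A **59**, 257 (2023).

[4] G. Aarts, B. Lucini and C. Park, *Scalar field restricted Boltzmann machine as an ultraviolet regulator*, arXiv:2309.15002.

[5] G. Montúfar, *Restricted Boltzmann machines: introduction and review*, arXiv:1806.07066.

[6] J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel, *On the representational efficiency of restricted Boltzmann machines*, NIPS (2013).

[7] L. Gu, L. Yang and F. Zhou, *Approximation properties of Gaussian-binary restricted Boltzmann machines and Gaussian-binary deep belief networks*, Neural Networks **153**, 49 (2022).

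[8] Y. Ma, Y. Wu and P. Yang, *On the best approximation by finite Gaussian mixtures*, arXiv:2404.08913.

[9] M. Biroli, M. Welling and V. Vitelli, *Discovering and decoding latent mean-field structure with variational autoencoders*, arXiv:2606.08694.

[10] D. S. Ageev, Y. A. Ageeva and A. S. Bernakevich, *Neural network field theory and the AdS/CFT correspondence*, arXiv:2611.33281.

[11] V. Jejjala and B. Robinson, *Lattice $\phi^4$ theory from neural networks*, arXiv:2612.07855.

[12] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors* (AMS, 1977).

[13] M. Michelen and J. Sahasrabudhe, *Central limit theorems and the geometry of polynomials*, arXiv:1908.09020.

[14] S. Verdú, *Mismatched estimation and relative entropy*, IEEE Trans. Inf. Theory **56**, 3712 (2010).

[15] D. Bachtis, G. Aarts and B. Lucini, *Quantum field-theoretic machine learning*, Phys. Rev. D **103**, 074510 (2021).

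[16] V. Nair and G. E. Hinton, *Rectified linear units improve restricted Boltzmann machines*, ICML (2010).

[17] D. M. Kane, *Small designs for path connected spaces and path connected homogeneous spaces*, arXiv:1112.4900.

[18] A. Zygmund, *Trigonometric Series* (Cambridge University Press, 1959), Ch. X.

[19] G. Szegő, *Orthogonal Polynomials* (AMS, 1975), Theorem 7.3.3.
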